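# How Far Averaging Carries: Context Size and Class Margins in Adaptive Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp attention barely moves a token in one step. We ask whether this protection survives iteration with input retention: how many companions does it take to carry a query a fixed distance from its input? With frozen weights, the number is at least exponential in the inverse temperature $s$ at every mixing strength $\alpha$. With rebuilt dot-product weights on unit inputs, there is a transition at $\alpha=1/2$. Below it, exponentially many companions are still needed. Above it, $O(\sqrt s)$ companions in fixed dimension can reverse the direction of the query. The iteration then converges to an attracting equilibrium, while frozen mixing of the same input leaves every token almost unchanged. We also prove a polynomial lower bound in this regime. Finally, we find the exact exponential rates for frozen and rebuilt Gaussian weights, and for rebuilt dot-product weights below the transition over an explicit range of distances.

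## 1 Introduction

A softmax average is local. Among $N$ unit vectors, one step of self-attention at inverse temperature $s$ moves no vector farther than $\sqrt{2\log N/s}$. An iteration that keeps pulling each token toward its input might be expected to preserve this locality.

Anonymous (2026) studies such an iteration and finds that rebuilding the weights matters greatly. In 32-image contexts it lowers accuracy from 88.09% to 35.87%, whereas weights frozen at the input retain 88.02%. That paper's condition for preserving a prediction uses the realized weights and the companions' scores, so it can be checked only once the context is known. We ask a prior question: **is there a margin that no context can overturn, and does the answer depend on whether the weights are rebuilt?**

Our main result is a transition at mixing strength one half. For frozen weights, rebuilt Gaussian weights, and rebuilt dot-product weights with $\alpha<1/2$, taking $s\gg\log N$ protects every query from every context at every iteration budget. For rebuilt dot-product weights with $\alpha>1/2$, the inverse temperature must grow at least like $N^2$. The obstruction is a relay of companions. Each moves only $O(s^{-1/2})$, but together they pass the query to the opposite side of the origin.

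**Relation to prior work.** Chen et al. (2025) show that a sufficiently large multiple of $\log N$ as inverse temperature makes attention nearly the identity on separated tokens. Our certificates need no separation, and our construction shows where logarithmic scaling fails without it. Alcalde et al. (2026) identify hardmax attention with a Frank–Wolfe step and prove exponentially long metastability near separated vertices for a randomized, unanchored update. Section 5 borrows their viewpoint. Ghaffari et al. (2026) derive a margin requirement for one softmax row with random distractor scores.

Our frozen bound is of Varopoulos–Carne type (Varopoulos, 1985; Carne, 1985) and uses exponential tilting (Davies, 1987). For Gaussian weights we obtain the optimal constant, with unbounded jumps and in every dimension. The relay draws on Whitney's (1935) arc of critical points along which a function is not constant, and on the quasi-helices of Kahane (1981).

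## 2 Frozen weights have a sharp reach

Fix $0<\alpha<1$ and $\beta=1-\alpha$. For an input $A\in\mathbb R^{N\times d}$, whose rows $a_i$ are called anchors, consider

$$X_{t+1}=F(X_t)=\alpha P(X_t)X_t+\beta A,\qquad X_0=A.\tag{1}$$

The matrix $P(X)$ is a rowwise softmax of one of two kinds:

- **Dot-product** ($\chi=1$): logits $s\langle x_i,x_j\rangle$, with unit anchors.
- **Gaussian** ($\chi=0$): logits $-s|x_i-x_j|^2/2$, with arbitrary anchors.

*Frozen* mixing uses $P(A)$ at every step. Token 1 is the query and the others are its companions. For fixed $\alpha$, $d$ and $\rho>0$, let $N_{\rm ad}(s)$ be the least $N$ for which some input makes (1) converge with $|x_1^*-a_1|\ge\rho$. Define $N_{\rm fr}(s)$ likewise for frozen mixing.

**Theorem 1 (Frozen reach).** *For either kernel, frozen mixing satisfies*

$$|x_i(t)-a_i|^2\le\frac{2\alpha^2}{1-\alpha^2}\,\frac{\log N}{s}\qquad\text{for all } i,t.$$

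*For Gaussian weights the constant is optimal: in every dimension, $s^{-1}\log N_{\rm fr}(s)\to(1-\alpha^2)\rho^2/(2\alpha^2)$ as $s\to\infty$.*

**Tilting the kernel only translates it.** The two kernels give the same weights on unit anchors, so it suffices to treat the Gaussian one. Rescale to $s=1$. Put $K_{ij}=e^{-|a_i-a_j|^2/2}$ and $D=\operatorname{diag}(K\mathbf 1)$, so that $P=D^{-1}K$. For $v\in\mathbb R^d$ and a standard Gaussian vector $\zeta$,

$$K^v_{ij}:=K_{ij}\,e^{\langle v,a_j-a_i\rangle-|v|^2/2}=\mathbb E\,e^{\mathrm i\langle\zeta,\,a_j-a_i-v\rangle}.$$

Cauchy–Schwarz and $K\preceq D$ give

$$|u^\top K^vw|^2\le(u^\top Ku)(w^\top Kw)\le(u^\top Du)(w^\top Dw).$$

Thus $D^{-1}K^v$ is nonexpansive in the norm $\|w\|_D=(w^\top Dw)^{1/2}$. Let $Y_k$ be the Markov chain with transition matrix $P$ started at $i$. Since $|w_i|\le\|w\|_D$ and $\|\mathbf 1\|_D\le N$,

$$\mathbb E\exp\sum_{k=1}^t\Big(\langle v_k,a_{Y_k}-a_{Y_{k-1}}\rangle-\tfrac12|v_k|^2\Big)=\Big(\prod_{k=1}^tD^{-1}K^{v_k}\,\mathbf 1\Big)_i\le N.$$

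The frozen iterates satisfy $X_t-A=\sum_{k=1}^t\alpha^k(P^k-P^{k-1})A$. Taking $v_k=\alpha^kv$ and applying Jensen's inequality gives

$$\langle v,x_i(t)-a_i\rangle\le\log N+\frac{\alpha^2|v|^2}{2(1-\alpha^2)}.$$

Optimizing over $v$ proves the bound.

**Why the constant is sharp.** Take sites $0=y_0<\dots<y_n$ on a line, with gaps $g_k=y_k-y_{k-1}=b\alpha^k$. Put the query at $y_0$ and $\lceil\exp(\frac s2(1+\theta)\sum_{j\le k}g_j^2)\rceil$ anchors at $y_k$. Seen from $y_k$, the log weight of site $y_{k+m}$ relative to site $y_k$ is

$$\frac s2\Big[(1+\theta)\sum_{j=k+1}^{k+m}g_j^2-\Big(\sum_{j=k+1}^{k+m}g_j\Big)^2\Big]+O(1).$$

For small $\theta>0$ the bracket is positive when $m=1$ and negative when $m\ge2$. Earlier sites have exponentially small relative weight. As $s\to\infty$, the chain therefore advances one site per step until it reaches $y_n$. The displacement tends to $b\sum_{k=1}^n\alpha^{2k}$, while $\log N\sim\frac s2(1+\theta)b^2\sum_{k=1}^n\alpha^{2k}$. Choose $b$ so that the displacement slightly exceeds $\rho$, then let $\theta\to0$ and $n\to\infty$. ∎

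## 3 Rebuilt weights keep a certificate below one half

Define

$$\kappa=\beta\,\big(1-(1+\chi)\alpha\big).$$

This equals $(1-\alpha)^2$ for Gaussian weights and $(1-\alpha)(1-2\alpha)$ for dot-product weights.

**Theorem 2 (Adaptive reach).** *If $\kappa>0$, the iteration (1) satisfies*

$$|x_i(t)-a_i|^2\le\frac{2\alpha^2}{\kappa}\,\frac{\log N}{s}\qquad\text{for all }i,t.$$

*For $d\ge d_0(\alpha,\rho)$, we have $s^{-1}\log N_{\rm ad}(s)\to\kappa\rho^2/(2\alpha^2)$. This limit holds for every $\rho>0$ with Gaussian weights and for $0<\rho<\alpha/\beta$ with dot-product weights.*

We prove the bound here and its sharpness in Section 4. Put $\varepsilon=\log N/s$. Write the update of one token as $x'=\alpha f+\beta a$, where $f$ is its weighted average. Since entropy is at most $\log N$, any softmax $p$ with logits $L_j$ satisfies

$$\textstyle\sum_jp_jL_j\ge\max_jL_j-\log N.\tag{2}$$

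**Gaussian steps are short.** Inequality (2) gives $|f-x|^2\le2\varepsilon$; compare Kim et al. (2021). Hence $|x'-a|\le\alpha(|x-a|+\sqrt{2\varepsilon})$, and the displacement never exceeds $\alpha\sqrt{2\varepsilon}/\beta$.

**Dot-product steps grow with lost norm.** All states lie in the unit ball. Let $\eta(x)=1-|x|^2$. Inequality (2), and direct expansion, give respectively

$$\eta(f)+|f-x|^2\le\eta(x)+2\varepsilon,\tag{3}$$

$$\eta(x')=\alpha\,\eta(f)+\alpha\beta|f-a|^2=\alpha\,\eta(f)+\tfrac\beta\alpha|x'-a|^2.\tag{4}$$

In particular, at all times

$$\beta|x-a|^2\le\alpha\,\eta(x).\tag{5}$$

The function $z\mapsto\eta(z)+|z-x|^2$ is affine. Evaluating it at $x'$ and using (3) and (5),

$$\eta(x')\le\alpha\big[\eta(f)+|f-x|^2\big]+\beta|a-x|^2\le2\alpha\big(\eta(x)+\varepsilon\big).$$

For $\alpha<1/2$ this keeps $\eta\le2\alpha\varepsilon/(1-2\alpha)$, and (5) gives the bound. ∎

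## 4 Above one half, a small context reverses the query

**Theorem 3 (Polynomial contexts).** *Consider dot-product weights with $\alpha>1/2$, $0<\rho<2\alpha$ and $d\ge d_0(\alpha)$. There are $c,C>0$, independent of $s$, such that for all large $s$*

$$c\,s^{1/(4d+7)}\le N_{\rm ad}(s)\le C\sqrt s.$$

*The upper bound is realized by an input whose adaptive limit is locally attracting. On the same input, frozen mixing moves every token by $O(\sqrt{\log s/s})$.*

The range of $\rho$ is the largest possible, since $|x'-a|=\alpha|f-a|\le2\alpha$. As $\rho\uparrow2\alpha$, the output approaches $-(2\alpha-1)a_1$. Thus any given positive, bias-free linear margin of the query can be reversed by $O(\sqrt s)$ companions. Because the limit is attracting, the reversal persists on an open set of inputs.

One construction proves both this upper bound and the sharpness of Theorem 2.

**Proposition 1 (Relay).** *Let $a,y_-,y_+\in\mathbb R^2$ and $r_\pm=|y_\pm-a|$, with $r_-<r_+$. For dot-product weights, assume that the three vectors are unit and $r_+<2$. Suppose that*

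$$\alpha|y_+-y_-|^2>\beta(r_+^2-r_-^2).\tag{6}$$

*Then for all large $s$ there is an input with query anchor $a$ for which (1) converges to a locally attracting equilibrium, with*

$$|x_1^*-a|=\alpha r_++O(s^{-1/2}),\qquad \log N\le\tfrac s2\max\{r_-^2,\kappa r_+^2\}+O(\sqrt s).$$

*If $r_-=0$ and $\kappa<0$, then $N=O(\sqrt s)$. The dimension depends only on a lower bound, greater than one, for the ratio of the two sides of (6).*

**How the relay works.** A query that averages only tokens at $y$ sits at $q=\alpha y+\beta a$. For unit vectors,

$$\langle q,y\rangle-\langle q,q\rangle=\tfrac12\beta(2\alpha-1)|y-a|^2.$$

Above one half, the query therefore prefers $y$ to itself at any distance.

We place groups of companions, called stations, at points $y_k$ whose distances $r_k$ from $a$ increase slowly. At a preset time the station holding the query steps slightly outward, and the query switches to the next one. It does not fall back to an earlier station $j$ provided $\alpha|y_k-y_j|^2>\beta(r_k^2-r_j^2)$. Squared distances along the track must thus grow at least linearly, as they do for Brownian motion. Appendix A gives the complete proof.

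**The upper bound in Theorem 3.** Take $y_-=a$ and $\rho/\alpha<r_+<2$. Condition (6) reads $\alpha>\beta$, and $\kappa<0$, so $N=O(\sqrt s)$. The frozen assertion follows from Theorem 1. Section 5 proves the lower bound.

**Why the rates in Theorem 2 are sharp.** Take $r_+=r>\rho/\alpha$ and $r_-^2=\kappa r^2$. Place $y_-$ and $y_+$ on opposite sides of $a$, along a line or the unit circle.

For Gaussian weights, (6) reduces to $1+\beta>\beta$. For dot-product weights,

$$|y_+-y_-|^2/r^2=1+\kappa-\tfrac12\kappa r^2+2\sqrt{\kappa(1-\kappa r^2/4)(1-r^2/4)}.$$

Since $1-\kappa=\alpha(1+2\beta)$, condition (6) becomes

$$2\sqrt{\kappa(1-\kappa r^2/4)(1-r^2/4)}>2\beta-1+\tfrac12\kappa r^2.$$

The square of the left side minus the square of the right side is $(4\beta^2-1)(1-\beta^2r^2)$, which is positive for $r<1/\beta$.

In both cases Proposition 1 gives $\limsup s^{-1}\log N_{\rm ad}\le\kappa r^2/2$. Now let $r\downarrow\rho/\alpha$. Condition (6) remains strict in this limit, so one dimension suffices. ∎

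## 5 Small enough contexts remain harmless

The following bound completes Theorem 3. It also shows that order $\log s$ companions are necessary in every dimension.

**Proposition 2 (A certificate at every mixing strength).** *For dot-product weights and all $t$,*

$$|x_1(t)-a_1|^2\le C_\alpha\min\{2^N,(N+1)^{d+1}\}\Big(\frac{N^2\log N}{s}\Big)^{1/4}.$$

**Every anchor keeps a state nearby.** Let $B=8\varepsilon/\beta^3$ and $R=C\sqrt\varepsilon$, with $C$ large in terms of $\alpha$. Join anchors at distance at most $R$. Fix a connected component $G$ and put $m_t=\min_{j\in G}\eta(x_j(t))$.

Suppose $m_t\le B$. Let $f=\sum_kp_kx_k(t)$ be any average lying within $R/2$ of an anchor in $G$. Then

$$\eta(f)=\textstyle\sum_kp_k\big[\eta(x_k)+|x_k-f|^2\big]\ge m_t.\tag{7}$$

Indeed, the bracket is at least $m_t$ for $k\in G$. For $k\notin G$, (5) and Cauchy–Schwarz bound it below by $\beta|a_k-f|^2\ge\beta R^2/4\ge B$.

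Put $g_0=0$ and $g_t=(m_t-\alpha m_{t-1})_+$. We show by induction that $g_t\le\beta B$, which also gives $m_t\le B$. Let $j$ attain $m_t$, and let $u=|x_j(t)-a_j|$. By (5), $u\le\sqrt{\alpha B/\beta}$.

If $t\ge1$, the previous average of token $j$ lies at distance $u/\alpha\le R/2$ from $a_j$. So (4) and (7) give $\beta u^2\le\alpha g_t$, which also holds at $t=0$. By (3), its next average $f$ lies within $u+\sqrt{B+2\varepsilon}\le R/2$ of $a_j$. So (3) and (7) give $|f-x_j(t)|^2\le2\varepsilon$. Applying (4) once more,

$$m_{t+1}\le\alpha(m_t+2\varepsilon)+\alpha\beta\big(u+\sqrt{2\varepsilon}\big)^2.$$

Hence $\sqrt{g_{t+1}}\le\alpha\sqrt{g_t}+\sqrt{8\varepsilon}\le\sqrt{\beta B}$, closing the induction. At every time, each anchor is therefore within $NR$ of some state.

**The query loses norm only near a few levels.** Put $\delta=NR+\varepsilon$. We may assume $\delta\le1$, since otherwise the proposition is trivial. Let $h(z)=\max_j\langle z,a_j\rangle$. Write the query as $q_t=\alpha f_t+\beta a_1$, where $f_0=a_1$ and each $f_t$ is an average of anchors. The first step and (2) give $\langle q_t,f_{t+1}\rangle\ge h(q_t)-\delta$. Hence

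$$|q_{t+1}|^2-|q_t|^2\ge2\alpha\langle q_t,f_{t+1}-f_t\rangle\ge2\alpha\big[h(q_t)-\langle q_t,f_t\rangle-\delta\big].$$

The squared norm falls by at most $2\delta$ per step, and only from states with $h(q)-\langle q,f\rangle<\delta$.

Label such a state by $S=\{j:\langle q,a_j\rangle\ge h(q)-\sqrt\delta\}$. By Markov's inequality, $f$ has weight at most $\sqrt\delta$ outside $S$. If $(q,f)$ and $(q',f')$ share a label, then $\langle q,f'\rangle\ge h(q)-3\sqrt\delta$, and so $|q'|^2\ge|q|^2-6\sqrt\delta$. By symmetry, the values of $|q|^2$ with a given label lie in an interval of length $6\sqrt\delta$.

Every level between $|q_t|^2$ and 1 has been crossed downward. Thus $\eta(q_t)$ is at most $8\sqrt\delta$ times the number of labels. Labels are cut out by halfspaces, which have VC dimension $d+1$, so there are at most $\min\{2^N,(N+1)^{d+1}\}$ of them (Sauer, 1972). Inequality (5) finishes the proof. ∎

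## 6 What a margin guarantees

Table 1 collects the results. Suppose an affine class margin has weight vector $w$ and exceeds $\rho|w|$ at the input. It then stays positive, at every budget, in every context smaller than the listed lower bound.

Table 1: **Context size needed to move a query by $\rho$.** Here $\Xi=s\rho^2/(2\alpha^2)$. Sharpness is asymptotic in $s$, in sufficiently large fixed dimension.

| Weights | Necessary size | Construction |
|---|---|---|
| Frozen, either kernel | $\log N\ge(1-\alpha)(1+\alpha)\,\Xi$ | Sharp for Gaussian weights |
| Rebuilt Gaussian | $\log N\ge(1-\alpha)^2\,\Xi$ | Sharp |
| Rebuilt dot-product, $\alpha<1/2$ | $\log N\ge(1-\alpha)(1-2\alpha)\,\Xi$ | Sharp for $\rho<\alpha/\beta$ |
| Rebuilt dot-product, $\alpha>1/2$ | $N\ge c\,s^{1/(4d+7)}$ | $N=O(\sqrt s)$ for all $\rho<2\alpha$ |

**Scope.** We have not determined the polynomial exponent above one half, or the exact rate below one half when $\rho\ge\alpha/\beta$. The relay is a designed input with large constants. The image features of Anonymous (2026) are bounded rather than of equal norm, and our theorems do not predict the accuracy measured there. They show that the advantage of freezing seen in that experiment is, in the worst case, an exponential advantage in the number of companions tolerated.

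## A Proof of Proposition 1

Put $\lambda=|y_+-y_-|^2/(r_+^2-r_-^2)$. By (6), we can fix $0<\theta\le1/20$ with $\alpha\lambda(1-2\theta)>\beta$. The notation $1\pm\theta$ means a number in $[1-\theta,1+\theta]$.

### A.1 A track in fixed dimension

**Lemma 1.** *In a dimension depending only on $\theta$, there is a curve $y(r)$, $r_-\le r\le r_+$, with*

$$|y(r)-a|=r,\qquad|y(r)-y(r')|^2=(1\pm\theta)\lambda\,|r^2-r'^2|.\tag{8}$$

*If $y_-$ and $y_+$ are unit vectors, so is every $y(r)$.*

*Proof.* We use the following theorem (Kahane, 1981; Talagrand, 1992): for every $\theta'>0$ there are $p$ and $\gamma:\mathbb R\to\mathbb R^p$ with $|\gamma(\tau)-\gamma(\tau')|^2=(1\pm\theta')|\tau-\tau'|$ for all $\tau,\tau'$.

Take $\theta'=\theta/3$, and choose $T$ with $\theta\sinh T\ge2$. We have $e^{-|g|^2}=\mathbb E\cos\langle w,g\rangle$ for $w\sim N(0,2I_p)$. Apply the uniform law of large numbers to the Hessians in $g$. It gives $w_1,\dots,w_m$ such that $m^{-1}\sum_l\cos\langle w_l,g\rangle$ is within $\theta'|g|^2$ of $e^{-|g|^2}$ for $|g|^2\le2T$.

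As in Rahimi and Recht (2007), form the unit vectors

$$\omega(\tau)=m^{-1/2}\big(\cos\langle w_l,\gamma(\tau)\rangle,\ \sin\langle w_l,\gamma(\tau)\rangle\big)_{l\le m}.$$

With $\Delta=|\tau-\tau'|$, they satisfy

$$|\langle\omega(\tau),\omega(\tau')\rangle-e^{-\Delta}|\le\theta\sinh\Delta.$$

Indeed, the error is at most $3\theta'\Delta$ for $\Delta\le T$, and at most 2 otherwise.

Now put $u=(r^2-r_-^2)/(r_+^2-r_-^2)$, $\sigma=\sqrt{u(1-u)}$ and $\tau=\frac12\log\frac u{1-u}$. Define

$$y(r)=\big((1-u)y_-+uy_+,\ \ |y_+-y_-|\,\sigma\,\omega(\tau)\big),$$

extended continuously to the endpoints. For $z\in\mathbb R^2$ we have $|y(r)-z|^2=(1-u)|y_--z|^2+u|y_+-z|^2$. Taking $z=a$ and $z=0$ proves the two assertions about lengths. Finally,

$$|y(r)-y(r')|^2=2\sigma\sigma'|y_+-y_-|^2\big(\cosh\Delta-\langle\omega(\tau),\omega(\tau')\rangle\big),$$

and $|u-u'|=2\sigma\sigma'\sinh\Delta$. These identities give (8). ∎

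### A.2 The input

Multiply all vectors by $\sqrt s$, so that the inverse temperature becomes one. In these units put

$$\eta(x)=\chi(s-|x|^2),\qquad\pi(x,z)=|x-z|^2+\eta(x).$$

Then $\eta\ge0$ on the convex hull of the anchors. For both kernels, $P_{ij}\propto e^{-\pi(x_j,x_i)/2}$.

Constants $c$, $C_1$ and those in $O(\cdot)$ depend only on $\alpha,\lambda,r_\pm$. First choose a large $\ell$ for which $Q=e^{\ell^2/2}$ is an integer. Then choose a large $\Lambda$. Both are independent of $s$. The symbol $o(1)$ means a quantity tending to zero as $\Lambda\to\infty$ with $\ell$ fixed, uniformly in large $s$, time, indices, and the parameters $\ell_k$ below.

Let $r_k=\sqrt s\,r_-+\Lambda+k\sqrt\ell$, and let $n$ be the last index with $r_n\le\sqrt s\,r_+$. Let $y_k$ be the point of the rescaled track at distance $r_k$ from $a$. Set

$$M=\Big\lceil\exp\max\Big\{\tfrac12r_0^2+r_0,\ \max_{k\le n}\big(\tfrac12\kappa r_k^2+C_1\ell r_k\big)\Big\}\Big\rceil,\tag{9}$$

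where $C_1$ is fixed in A.5.

The input consists of the query $a$ and stations $0,\dots,n$. Station $k$ has $M$ *carriers* anchored at $y_k$. If $k<n$, it also has $MQ$ *sinks* anchored at $z_k$. The point $z_k$ continues the line or great circle from $a$ through $y_k$, with $|z_k-y_k|=\ell_k\in[\ell-1,\ell+1]$. Then

$$\langle y_k-a,z_k-y_k\rangle\ge c\ell r_k.\tag{10}$$

On the sphere this uses $r_+<2$: the angle between the two chords is half the arc from $a$ to $z_k$, and so stays away from a right angle.

Since $N=O(\sqrt s\,MQ)$, formula (9) gives both size bounds in the proposition. In particular, $M$ is bounded in $s$ when $r_-=0$ and $\kappa<0$.

### A.3 Stations evolve almost independently

Copies of an anchor remain equal. Let $b_k$ and $e_k$ be the carrier and sink states of station $k$. Of the weight that a carrier gives its own station, let $p_k$ be the fraction given to sinks, with $p_n=0$. Define

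$$\xi_k(0)=0,\qquad\xi_k(t+1)=\alpha\big[\xi_k(t)+p_k(t)(1-\xi_k(t))\big].$$

We use the norms $\|v\|_k=|v|+2\chi|\langle v,y_k\rangle|$. Every state satisfies $\|x-y_k\|_k=|x-y_k|+\chi\pi(x,y_k)$. On the region $|x-y_k|\le2\ell$, the function $\eta$ is $O(\ell)$-Lipschitz in this norm.

We claim that for every choice of the $\ell_k$, at all times,

$$\|e_k-z_k\|_k\le\ell^{-2},\qquad\|b_k-y_k-\xi_k(z_k-y_k)\|_k\le\ell^{-2}.\tag{11}$$

For $k=n$ this means only $\|b_n-y_n\|_n\le\ell^{-2}$.

The claim holds initially. Assume it at one time. States of station $k$ then satisfy $|x-y_k|\le2\ell$, and both $\|x-y_k\|_k$ and $\eta(x)$ are $O(\ell^2)$. Compare a token $j$ with the group containing $i$. For $i$ in station $k$ this gives

$$P_{ij}\le M^{-1}e^{O(\ell^2)}e^{-\pi(x_j,y_k)/4}.\tag{12}$$

By (8), $|y_j-y_k|^2\ge c\Lambda|j-k|$. The query and the other stations therefore change the average of token $i$, in $\|\cdot\|_k$, by at most

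$$e^{O(\ell^2)}\Big(M^{-1}+\sum_{j\ne k}e^{-c\Lambda|j-k|}\Big)=o(1).$$

In a sink's row, the carriers of its station have total weight at most $Q^{-1}e^{\eta(e_k)/2}\le2/Q$. In a carrier's row, the average within the station is $(1-p_k)b_k+p_ke_k$. Both errors in (11) thus become at most $\alpha(\ell^{-2}+O(\ell^2/Q)+o(1))\le\ell^{-2}$. This proves the claim.

For $k<n$, it follows that

$$\log\frac{p_k}{1-p_k}=\tfrac12\Big[\ell^2-\ell_k^2(1-\xi_k)^2+\chi\ell_k^2\xi_k(1-\xi_k)\Big]+O(1/\ell).\tag{13}$$

### A.4 Stations fire on schedule

Formula (13) has two consequences.

1. Suppose $\xi_k\ge2/\ell$ or $\ell_k=\ell-1$. Then $\ell_k(1-\xi_k)\le\ell-1$, so $p_k\ge1/2$. The next value of $\xi_k$ is at least $\alpha/2>2/\ell$.
2. Suppose $\ell_k=\ell+1$ and $\xi_k\le\ell^{-2}$. Then $p_k\le e^{2-\ell}$, so the next value of $\xi_k$ is again at most $\ell^{-2}$.

Set $\ell_0=\ell-1$. For $1\le k<n$, the function $\xi_k(k)-2/\ell$ is continuous in $(\ell_1,\dots,\ell_{n-1})$. It is positive on the face $\ell_k=\ell-1$ of the parameter cube and negative on the opposite face. The Poincaré–Miranda theorem (Miranda, 1940) states that such functions have a common zero. Fix one.

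By the first consequence, for every $k<n$,

$$\xi_k(t)\le2/\ell\quad(t\le k),\qquad\xi_k(t)\ge\alpha/2\quad(t>k).\tag{14}$$

In the latter case we say that station $k$ has *fired*. Station $n$ never fires.

### A.5 The query is handed on

Suppose the query is at $q=\alpha f+\beta a$, with $|f-y_k|\le3\ell$ and $\eta(f)\ge0$. Put $k^+=\min(k+1,n)$, and suppose that exactly the stations before $k^+$ have fired. Write

$$\Delta_j=|r_j^2-r_k^2|\ge\sqrt\ell\,|j-k|\max(r_j,r_k).$$

We claim that in the query's row,

$$\text{station }j\ne k^+\text{ has weight}\le e^{-c(\Delta_j+r_k)},\qquad\text{the query has weight}\le e^{-r_k}.\tag{15}$$

Use the identity $|x-q|^2=\alpha|x-f|^2+\beta|x-a|^2-\alpha\beta|f-a|^2$. The unnormalized log weight of a carrier or sink group at $x=y_j+v$ is

$$\log M+\tfrac12\alpha\beta|f-a|^2-\tfrac12\beta r_k^2-\tfrac12\Gamma+O(\ell^2),$$

where, by (8) and $\Delta_j\ge\Lambda$ for $j\ne k$, its cost $\Gamma$ is

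$$\Gamma=\alpha\lambda(1\pm2\theta)\Delta_j+\beta(r_j^2-r_k^2)+2\beta\langle y_j-a,v\rangle.$$

By (10) and (11), the inner product is always at least $-r_j$. It is at least $c\ell r_j$ for both groups of a fired station, and at most $3r_j$ for unfired carriers. With $\mu=\alpha\lambda+\beta$, we obtain three estimates.

- The carriers of station $k^+$ have $\Gamma\le1.1\mu\Delta_{k^+}+O(r_k)=O(\sqrt\ell\,r_k)$.
- For $j>k^+$, we have $\Gamma\ge0.9\mu\Delta_j-O(r_j)$. Here $\Delta_j\ge2\Delta_{k^+}$ and $r_j\le\Delta_j/\sqrt\ell$.
- For $j<k^+$, the choice of $\theta$ gives $\Gamma\ge c(\Delta_j+\ell r_j)$. Since $r_k-r_j\le\Delta_j/\Lambda$, this is at least $\frac c2(\Delta_j+\ell r_k)$.

For large $\ell$, every other station's cost exceeds that of the carriers of $k^+$ by a constant multiple of $\Delta_j+r_k$. The $O(\ell^2)$ error is $o(1)r_k$. This proves the first part of (15).

By (4), the query's own log weight is $-\eta(q)/2\le-\chi\alpha\beta|f-a|^2/2$. Also $|f-a|^2=r_k^2+O(\ell r_k)$. The log weight of the carriers of $k^+$ therefore exceeds it by at least

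$$\log M-\tfrac12\kappa r_k^2-O(\ell r_k).$$

For a suitable $C_1$ in (9), this is at least $r_k$, which proves the second part.

States of station $j$ lie within $O(\sqrt{\Delta_j}+r_k)$ of $y_{k^+}$, and the query lies within $O(r_k)$. Summing (15) shows that the new average lies within $2\ell+o(1)\le3\ell$ of $y_{k^+}$.

It remains to start the relay. At time zero, the query's own log weight is zero. The carriers of station 0 have log weight $\log M-r_0^2/2\ge r_0$. Each group in station $j\ge1$ has log weight at most $\log M+\ell^2/2-r_j^2/2$. Hence the first average lies within $3\ell$ of $y_0$. By (14) and induction, the average formed at time $t$ lies within $3\ell$ of $y_{\min(t,n)}$.

### A.6 The iteration converges

Let $\mathcal C$ be the set of configurations with the following properties:

- Copies agree, and $\eta\ge0$ on every state.
- Condition (11) holds, with some $\xi_k\in[\alpha/2,1]$ for each $k<n$.
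- The query is $q=\alpha f+\beta a$, with $|f-y_n|\le3\ell$ and $\eta(f)\ge0$.

This set is compact and convex, and it contains $X_t$ for $t>n$. Estimates (12), (13) and (15), the last with $k=n$, hold throughout it.

Let $k(i)$ be the station of token $i$, assigning the query to station $n$. Define $\|U\|=\max_i\|u_i\|_{k(i)}$. The *dominant group* of row $i$ consists of the sinks of station $k(i)$ if $k(i)<n$, and of the carriers of station $n$ otherwise. Call its state $\hat x_i$. Let $w_{ij}=\ell+|y_{k(i)}-y_{k(j)}|$, increased by $r_n$ if $i$ or $j$ is the query. Put

$$\nu_i=\sum_{j\text{ not dominant}}P_{ij}w_{ij}^3.$$

We first show that $\nu_i$ is small. In a row of station $k<n$, the station's carriers contribute at most $\ell^3e^{-c\ell^2}$, by (13) and the bound $2/Q$. In any station's row, other stations contribute $o(1)$ by (12). So does the query, because

$$|q-y_k|^2=\alpha|y_k-f|^2+\beta r_k^2-\alpha\beta|f-a|^2\ge\beta^2r_n^2-O(\ell r_n).$$

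In the query's row, $\nu_i=o(1)$ by (15).

Now differentiate $F$ in a direction $U$. For dot-product weights, use the equivalent logits $L_{ij}=\langle x_i,x_j-y_{k(i)}\rangle$. For both kernels, the definitions and $\eta(q)\le s=O(r_n^2)$ give

$$|\dot L_{ij}|=O(w_{ij})\|U\|,\qquad\|u_j\|_{k(i)}=O(w_{ij})\|U\|,\qquad\|x_j-\hat x_i\|_{k(i)}=O(w_{ij}^2).$$

On the dominant group, $\|u_j\|_{k(i)}\le\|U\|$, $x_j=\hat x_i$, and $w_{ij}$ takes its smallest value in the row. The derivative is

$$(DF\,U)_i=\alpha\sum_jP_{ij}u_j+\alpha\sum_jP_{ij}\Big(\dot L_{ij}-\sum_lP_{il}\dot L_{il}\Big)(x_j-\hat x_i).$$

Consequently $\|DF\|\le\alpha+O(\max_i\nu_i)\le(1+\alpha)/2$ on $\mathcal C$.

By convexity, successive differences of the trajectory shrink geometrically, so it converges to a fixed point in $\mathcal C$. The derivative bound holds for all directions $U$, including those that separate copies. The fixed point is therefore locally attracting in the full state space.

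Its query displacement is $\alpha|f-a|=\alpha r_n+O(\ell)$. Dividing by $\sqrt s$ gives $\alpha r_++O(s^{-1/2})$, since $\ell$ is fixed. ∎
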